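\documentclass[twocolumn,aps,prl]{revtex4-2}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\begin{document}

\title{Learning properties of Support Vector Machines without replicas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the typical learning properties that Buhot and
Gordon derived with the replica method for a class of Support Vector
Machines. The margin, the generalization error and the number of Support
Vectors follow from one inequality, which tells which order parameters are
compatible with error-free learning. The capacity follows, independently,
from a coin-tossing form of Cover's counting argument that does not require
general position.
\end{abstract}

\maketitle

{\it Support Vector Machines} (SVM) classify data by sending them, through a
fixed nonlinear map, into a {\it feature-space}, where they are separated by
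the hyperplane that stays farthest from the examples~\cite{Vapnik}. The
examples nearest to it are the {\it Support Vectors} (SV), and their distance
to it is the {\it margin}. Without the nonlinear map the machine is a
perceptron, whose behaviour on random examples is well understood.
Cover~\cite{Cover} found its capacity by counting the dichotomies of points
in general position. Gardner~\cite{Gardner} computed its margin with
replicas. Her formula was proved by Shcherbina and Tirozzi~\cite{ST}, and
then much more simply by Stojnic~\cite{Stojnic}, who combined convexity with
Y.~Gordon's comparison inequality~\cite{Gordon}. This became a general
method~\cite{TOH}, which also gives the generalization error~\cite{MRSY}.

Nonlinear features are harder to treat, because they are not Gaussian and
need not be in general position. Buhot and Gordon~\cite{BG} studied machines
that append $k$ blocks of features to the input (see~\cite{DOS} for
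polynomial kernels). Assuming replica symmetry, they found that the capacity
is $2(k+1)$ and that, for sign features, the machine behaves like a
perceptron trained with $k+1$ times fewer examples. We know of no published
proof for this model. The closest rigorous results concern finite mixtures of
Gaussians~\cite{Loureiro,Akhtiamov} and, very recently, min-max problems in
matrix variables~\cite{Ghane}. The former would introduce several unknowns
for each of the $2^k$ configurations of signs; the latter leads to four
nested optimizations. In both cases the auxiliary problem has still to be
solved, and the capacity and the number of SV have to be extracted from it.

We show here that no auxiliary problem needs to be solved. We use Gordon's
inequality as Stojnic did, with the blocks of Ref.~\cite{Akhtiamov}, but only
to decide whether {\it given} order parameters allow error-free learning. One
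trial vector in each direction settles this question. Uniqueness of the
optimal order parameters is inherited from the SVM itself, symmetry reduces
them to three numbers, and the scaling with $k$ becomes a Cauchy--Schwarz
inequality. The capacity has a separate proof, which uses only linear algebra
and a binomial tail bound.

The model is that of Ref.~\cite{BG}. The $P$ training patterns $\xi_\mu$ are
independent standard Gaussian vectors of $\mathbb R^N$. Given orthonormal
vectors $B_1,\dots,B_k$ and an odd measurable function $\phi$, put
$\lambda_i=B_i\cdot\xi$ and $d=k+1$. The image of $\xi$ in feature-space is
the $d\times N$ matrix
\begin{equation}
\Phi=u\,\xi^T,\qquad u=(1,\phi(\lambda_1),\dots,\phi(\lambda_k))^T .
\end{equation}
The classes $\tau_\mu=\pm1$ come either from a {\it linear teacher},
$\tau=\sign(K\cdot\xi)$ with $|K|=1$ and $K\cdot B_i\to0$, or from a
{\it random teacher}, who tosses fair coins. Dots and bars denote Euclidean
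products and norms, also for matrices. The {\it field} of a weight matrix $J$
on pattern $\mu$ is $f_\mu(J)=\tau_\mu J\cdot\Phi_\mu$, and $J$ is
{\it feasible} if all its fields are at least $1$. The SVM is the feasible
matrix $J^*$ of least norm. Its margin is $1/|J^*|$, the stabilities are
$f_\mu(J^*)/|J^*|$, and the SV are the patterns with $f_\mu(J^*)=1$. Unless
otherwise stated, $k$ is fixed, $N\to\infty$ and $P/N\to\alpha>0$. Limits of
random quantities are in probability, and ``w.h.p.''\ means with probability
tending to one.

To state the result, let $z,h,\lambda_1,\dots,\lambda_k$ be independent
standard Gaussian variables. Brackets denote averages, $x_+=\max(x,0)$ and
$H(x)=\Pr(h>x)$. For $r,q_0,q_1\ge0$ put
\begin{equation}\label{field}
f=r|z|+\sqrt{q_0+q_1S}\;h,\qquad S=\sum_{i=1}^k\phi^2(\lambda_i),
\end{equation}
and consider the condition
\begin{equation}\label{cond}
\alpha\left\langle\frac{(1-f)_+^2}{1+cS}\right\rangle
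\le q_0+\frac{kq_1}{c}\quad\text{for all }c>0 .
\end{equation}
We set $r=0$ for the random teacher, and omit $q_1$ if $k=0$. Finally, let
$p=\Pr(S=0)$ and
\begin{equation}\label{cap}
D=\min(k+1,\,1/p).
\end{equation}
Thus $D=k+1$ whenever $\phi\ne0$ almost everywhere.

\medskip
{\bf Theorem.} {\it (a) For the linear teacher at any $\alpha$, and for the
random teacher at $\alpha<2D$, a unique triple minimizes $r^2+q_0+kq_1$ under
condition (\ref{cond}). At this triple, the margin tends to
\begin{equation}\label{margin}
\kappa=(r^2+q_0+kq_1)^{-1/2},
\end{equation}
the distribution of the stabilities to that of $\kappa\max(1,f)$, the
fraction of SV to $\rho_0=\Pr(f\le1)$, and the generalization error to
\begin{equation}\label{eg}
\epsilon_g=\frac1\pi\left\langle
\arccos\frac{r}{\sqrt{r^2+q_0+q_1S}}\right\rangle .
\end{equation}

(b) If $\phi=\sign$, all these limits are those of the perceptron at
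$\alpha/(k+1)$. In particular,
$\epsilon_g(k,\alpha)=\epsilon_g(0,\alpha/(k+1))$ and
$\kappa(k,\alpha)=\kappa(0,\alpha/(k+1))$.

(c) The capacity is $\alpha_c=2D$. More precisely, for any $k=o(N)$ and any
fixed $0<\eta<1$, random classes are w.h.p.\ separable if
$P\le(2-\eta)DN$, and w.h.p.\ not separable if $P\ge(2+\eta)DN$.}
\medskip

We begin with the order parameters. Choose a unit vector $B_0$ orthogonal to
the $B_i$, and put $z=B_0\cdot\xi$. For the linear teacher we choose it so
that $K$ lies in the span of $B_0,\dots,B_k$ and $K\cdot B_0\to1$. In an
orthonormal basis starting with these vectors, $\tau\xi=(\zeta,x)$, where
$\zeta=\tau(z,\lambda_1,\dots,\lambda_k)$ and $x$ is a standard Gaussian
vector of dimension $n=N-d$, independent of $(u,\zeta)$. Split $J=(A,W)$
accordingly. Its {\it order parameters} are the $d\times d$ matrices $A$ and
$Q=WW^T$. We have $|J|^2=|A|^2+\tr Q$, and the field on a new pattern is
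distributed as
\begin{equation}\label{fAQ}
f=u^TA\zeta+\sqrt{u^TQu}\;h .
\end{equation}
The linear teacher agrees with $\sign z$ on a given pattern w.h.p., so its
limiting averages are computed with $\tau=\sign z$. We call a pair $(A,Q)$
with $Q\succeq0$ {\it admissible} if
\begin{equation}\label{adm}
E(C):=\alpha\left\langle\frac{(1-f)_+^2}{u^TCu}\right\rangle\le\tr C^{-1}Q
\end{equation}
for every positive definite matrix $C$. Since $|u|\ge1$, the integrand is at
most a constant times $1+|\zeta|^2+h^2$. Hence $E(C)$ is finite for every
$\phi$, and the admissible pairs form a closed set. We shall prove two
statements.

{\it (i) Given a compact set of non-admissible pairs, w.h.p.\ no feasible $J$
has its order parameters in this set.}

{\it (ii) If $(A,Q)$ is admissible, w.h.p.\ there is a feasible $J$ within
any prescribed distance of the set $T_0=\{(A,W):WW^T\preceq Q\}$.}

Feasibility of $J$ means that
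\begin{equation}
X(J,y)=\sum_\mu y_\mu\,\frac{f_\mu(J)-1}{|u_\mu|\sqrt N}
\end{equation}
is nonnegative for all $y\ge0$. We compare $X$ with a simpler process. Let
$\hat u=u/|u|$, and divide the unit sphere of $\mathbb R^d$ into finitely
many cells $s$ of diameter at most $\varepsilon$, with a point $v_s$ in each.
Write $y_s$ for the restriction of $y$ to the patterns with
$\hat u_\mu\in s$. Take independent standard Gaussian variables $h_\mu$ and
vectors $g_s\in\mathbb R^n$, and let $e_s$ be the Gram--Schmidt
orthonormalization of the $g_s$, so that $|e_s-g_s/\sqrt N|\to0$. Define
\begin{align}
b_\mu(A,Q)&=\frac{1-u_\mu^TA\zeta_\mu-(u_\mu^TQu_\mu)^{1/2}h_\mu}
{|u_\mu|\sqrt N},\nonumber\\
G(y)&=\sum_s|y_s|\,v_se_s^T,\nonumber\\
Y(J,y)&=W\cdot G(y)-y\cdot b(A,WW^T).
\end{align}
Let $J$ and $y$ range over non-random compact sets, of radius bounded
independently of $N$ and $\varepsilon$. We claim that, for any constant $t$,
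\begin{subequations}
\begin{align}
\max_J\min_yY\le t&\ \Rightarrow\ \max_J\min_yX\le t+O(\varepsilon),
\label{ca}\\
\min_y\max_JY\ge t&\ \Rightarrow\ \min_y\max_JX\ge t-O(\varepsilon),
\label{cb}
\end{align}
\end{subequations}
where each inequality is understood to hold w.h.p.

The tool is Gordon's inequality~\cite{Gordon}: {\it if two finite centered
Gaussian families satisfy
$\langle U_{ij}U_{i'j'}\rangle\ge\langle V_{ij}V_{i'j'}\rangle$, with
equality when $i=i'$, then for any numbers $\psi_{ij}$ the variable
$\min_i\max_j(U_{ij}+\psi_{ij})$ stochastically dominates
$\min_i\max_j(V_{ij}+\psi_{ij})$.} It extends by approximation to continuous
processes on compact sets. Condition on all the $(u_\mu,\zeta_\mu)$, and put
$w_s=W^Tv_s$. With further independent standard Gaussian variables
$\omega_s$, consider as in Ref.~\cite{Akhtiamov}
\begin{align*}
U&=\sum_s\Big(|y_s||w_s|\,\omega_s
+\sum_{\hat u_\mu\in s}y_\mu\,x_\mu\cdot w_s\Big),\\
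V&=\sum_s\Big(|y_s|\,g_s\cdot w_s
+|w_s|\sum_{\hat u_\mu\in s}y_\mu h_\mu\Big).
\end{align*}
At two points $(J,y)$ and $(J',y')$, the covariance of $U$ minus that of $V$
is
\[
\sum_s(|y_s||y'_s|-y_s\cdot y'_s)(|w_s||w'_s|-w_s\cdot w'_s).
\]
This is nonnegative, and vanishes if $J=J'$ or $y=y'$. Let $\psi$ be the part
of $X$ that does not contain $W$. Then, uniformly and w.h.p.,
$X=\psi+U/\sqrt N+O(\varepsilon)$ and $Y=\psi+V/\sqrt N+O(\varepsilon)$.
Indeed, $|\hat u_\mu-v_s|\le\varepsilon$ in cell $s$, the $\omega_s$ are
finitely many, and both the length of $(h_\mu)$ and the operator norm of the
Gaussian matrix $(x_\mu)$ are $O(\sqrt N)$. Gordon's inequality with $i=y$
gives (\ref{cb}). With $i=J$ and all signs reversed, it gives (\ref{ca}).

Only three properties of $G$ and $b$ are needed. With
$M(y)=\sum_\mu y_\mu^2\,\hat u_\mu\hat u_\mu^T$, orthonormality of the $e_s$
gives
\begin{equation}\label{GM}
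|G|=|y|,\qquad|GG^T-M|\le2\varepsilon|y|^2,
\end{equation}
and for fixed $A,Q,C$ the law of large numbers gives
\begin{equation}\label{lln}
E_N(C):=\sum_\mu\frac{(b_\mu)_+^2}{\hat u_\mu^TC\hat u_\mu}\to E(C).
\end{equation}

To prove (i), let $(A,Q)$ violate (\ref{adm}) for some $C$, and try
$y_\mu=(b_\mu)_+/\hat u_\mu^TC\hat u_\mu$ with $b=b(A,Q)$. Then
$y\cdot b=\tr CM=E_N(C)$, and w.h.p.\ $|y|\le L$ for a constant $L$. If $J$
has order parameters $(A,Q)$, the inequality
$2W\cdot G\le\tr C^{-1}Q+\tr CGG^T$ yields
\begin{equation}
2Y(J,y)\le\tr C^{-1}Q-E(C)+O(\varepsilon).
\end{equation}
If $J$ has nearby parameters $(A',Q')$, we keep the same $y$. The vector $b$,
and with it the bound, changes by $O(|A'-A|+|Q'-Q|^{1/2})$, because w.h.p.\
$\sum_\mu(|\zeta_\mu|^2+h_\mu^2)=O(N)$. Thus, on a small closed neighbourhood
of $(A,Q)$, $Y$ stays below a fixed negative constant for all small
$\varepsilon$. By (\ref{ca}), with $y\ge0$ ranging over $|y|\le L$, w.h.p.\
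no $J$ with parameters in this neighbourhood is feasible. Finitely many
neighbourhoods cover the compact set, and (i) follows.

To prove (ii), let $y\ge0$ range over unit vectors, keep $b=b(A,Q)$, and put
$F(M)=\tr(Q^{1/2}MQ^{1/2})^{1/2}$. We use the familiar bound~\cite{BJL}
\begin{equation}\label{fid}
\inf_C\,(\tr CM+\tr C^{-1}Q)\le2F(M).
\end{equation}
For invertible $Q$ and $M$ it is checked by taking
$C=Q^{1/2}(Q^{1/2}MQ^{1/2})^{-1/2}Q^{1/2}$; otherwise one first adds a small
multiple of the identity to both. The matrices $M\succeq0$ of trace one form
a compact set, so finitely many $C$ achieve (\ref{fid}) for all of them, to
any given accuracy. Now $2y\cdot b\le\tr CM+E_N(C)$ term by term. Hence
(\ref{lln}) and admissibility give
\begin{equation}\label{yb}
y\cdot b\le F(M(y))+o(1)\quad\text{uniformly in }y.
\end{equation}
Given $y$, write the polar decomposition
$Q^{1/2}G=(Q^{1/2}GG^TQ^{1/2})^{1/2}\,\Omega$, where $\Omega$ has orthonormal
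rows, and try $W=Q^{1/2}\Omega$ (a similar step occurs in Ref.~\cite{Ghane}).
Then $WW^T=Q$ and $W\cdot G=F(GG^T)$. By (\ref{GM}), (\ref{yb}) and the
uniform continuity of $F$, the difference $W\cdot G-y\cdot b$ exceeds any
given negative constant, w.h.p.\ for all $y$, once $\varepsilon$ is small.

A small displacement makes $Y$ positive. Fix $\eta>0$. By dominated
convergence there is $0<\delta\le\eta$ with
$\alpha\langle(\delta|h|-\eta/|u|)_+^2\rangle<\delta^2/4$. The matrix
$J=(1+\eta)(A,W)+(0,\delta G)$ belongs to the compact convex set
\[
T=(1+\eta)T_0+\{(0,W'):|W'|\le\delta\}.
\]
Its vector $b$ has components at most
$(1+\eta)b_\mu+(\delta|h_\mu|-\eta/|u_\mu|)/\sqrt N$. By the Cauchy--Schwarz
inequality, w.h.p.\ for all $y$,
\[
Y(J,y)\ge(1+\eta)(W\cdot G-y\cdot b)+\delta-\frac\delta2\ge\frac\delta4
\]
if $\varepsilon$ is small. By (\ref{cb}), w.h.p.\
$\min_y\max_{J\in T}X>0$. Then $T$ contains a feasible matrix. Otherwise a
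hyperplane would strictly separate the vectors $((f_\mu(J)-1)/|u_\mu|)_\mu$,
$J\in T$, from the nonnegative orthant, and its normal would be a $y\ge0$
with $\max_{J\in T}X<0$. Since $\eta$ is arbitrary, (ii) is proved.

Suppose now that admissible pairs exist, and let $(A,Q)$ be any one that
minimizes $\ell^2=|A|^2+\tr Q$. We have $\ell>0$, because $(0,0)$ is not
admissible. By (i), $|J^*|\ge\ell-o(1)$. By (ii), a feasible $J$ lies within
$o(1)$ of some $J_0=(A,W_0)\in T_0$, and $|J_0|\le\ell$. The norms of $J^*$,
$J$ and $J_0$ therefore all tend to $\ell$. As $J^*$ is the point of a convex
set closest to the origin,
\begin{equation}
|J-J^*|^2\le|J|^2-|J^*|^2\to0 .
\end{equation}
Moreover, $Q-W_0W_0^T\succeq0$ has trace $\ell^2-|J_0|^2\to0$. Hence {\it the
order parameters of $J^*$ tend to $(A,Q)$}. A sequence has only one limit, so
{\it the minimizing pair is unique}.

We take first the linear teacher. Admissible pairs exist for all $\alpha$.
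Indeed, let the only nonzero entries be $A_{00}=r$ and $Q_{00}=1$. Since
$u_0=1$, we have $1/u^TCu\le(C^{-1})_{00}$, so (\ref{adm}) holds as soon as
$\alpha\langle(1-r|z|-h)_+^2\rangle\le1$, which is true for large $r$.

Being unique, the minimizing pair has all the symmetries of (\ref{adm}). As
$\phi$ is odd, permutations and sign changes of the $\lambda_i$ act in the
same way on $u$ and on $\zeta$. They force $A$ to be diagonal and
$Q={\rm diag}(q_0,q_1,\dots,q_1)$. The change $z\to-z$ fixes $u$ and
$\zeta_0=|z|$ but reverses the other $\zeta_i$, so only $A_{00}=r$ survives.
We have $r\ge0$, since replacing $r$ by $|r|$ preserves admissibility. For
the random teacher the change $\tau\to-\tau$ gives $A=0$ instead. In both
cases (\ref{fAQ}) reduces to (\ref{field}).

For pairs of this form, few matrices $C$ need to be tested. The function
$1/u^TCu=\min\{a^TC^{-1}a:a\cdot u=1\}$ is concave in $C^{-1}$. Averaging
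$C^{-1}$ over the permutations and sign changes can thus only increase
$E(C)$, and leaves $\tr C^{-1}Q$ unchanged. By homogeneity we may take
$C={\rm diag}(1,c,\dots,c)$, and (\ref{adm}) becomes (\ref{cond}). This
proves (\ref{margin}) whenever (\ref{cond}) can be satisfied.

The field $f$ has no atom. Indeed, as $\ell>0$, an atom would require
$r=q_0=0$ and $p>0$, which contradicts (\ref{cond}) for large $c$. The
generalization error therefore tends to $\Pr(f<0)$, which equals (\ref{eg})
by rotation invariance of $(z,h)$.

In the notation of Ref.~\cite{BG}, $R^2=r^2/(r^2+q_0)$,
$\tilde v_1=q_1/(r^2+q_0)$ and $\tilde c_1=c$. Equality in (\ref{cond})
expresses the vanishing of the term of order $1/\tilde c_0$ in their free
energy. (The denominator $e$ printed in that term must be read as
$1+\tilde c_1S$, as their own scaling law requires.)

If $\phi=\sign$, then $S=k$ and $f=r|z|+\sigma h$, with
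$\sigma^2=q_0+kq_1$. Condition (\ref{cond}) says that
$\alpha\langle(1-f)_+^2\rangle$ is at most
\begin{align*}
\inf_{c>0}\,(1+ck)\Big(q_0+\frac{kq_1}c\Big)
&=(\sqrt{q_0}+k\sqrt{q_1})^2\\
&\le(k+1)\sigma^2,
\end{align*}
with equality when $q_0=q_1$. So $(r,\sigma)$ minimizes $r^2+\sigma^2$ under
the single constraint
\begin{equation}\label{sign}
\frac{\alpha}{k+1}\,\big\langle(1-r|z|-\sigma h)_+^2\big\rangle\le\sigma^2 .
\end{equation}
For either teacher, $\kappa$ and the law of $f$ thus depend only on
$\alpha'=\alpha/(k+1)$. Part (b) is therefore a consequence of (a).

The stabilities and the number of SV follow, for any $\phi$, from the
leave-one-out argument~\cite{Vapnik}. Removing inactive constraints does not
move the minimum of a strictly convex problem, and neither does adding
satisfied ones. Hence, for $t\ge1$, the fields of patterns $1$ and $2$ both
exceed $t$ at $J^*$ if and only if they do so at the SVM trained without
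them. That machine is independent of the two patterns and has the same
limiting order parameters. The probability of this event thus tends to
$\Pr(f>t)^2$, and the corresponding probability for one pattern tends to
$\Pr(f>t)$. By Chebyshev's inequality, the fraction of fields above $t$ tends
to $\Pr(f>t)$. This gives the distribution of the stabilities, and the case
$t=1$ gives $\rho_0$. For $\phi=\sign$ and the linear teacher, the density
above $\kappa$ is that of $\kappa f$, namely
$\sqrt{2/\pi}\,e^{-\gamma^2/2}H(-\gamma/\tan\pi\epsilon_g)$, as found in
Ref.~\cite{BG}.

The behaviour at large $\alpha'$ may be read from (\ref{sign}), which forces
$r\to\infty$ and $\sigma/r\to0$. To leading order the density of $|z|$ may
then be replaced by its value at the origin. With $t=1/\sigma$ and
$m_j(t)=\langle(t-h)_+^j\rangle$, the constraint becomes
$r\ge\sqrt{2/\pi}\,\alpha' m_3/(3t)$. The right side is least when
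$m_3=3tm_2$, at $t\simeq0.639$, where the identity $m_3=tm_2+2m_1$ gives
$m_3=3m_1$. We recover $\epsilon_g\simeq0.5005/\alpha'$, and find
$\kappa\simeq1.004/\alpha'$ and $\rho_0\sim1/\alpha'$. The last two
prefactors correct the values $0.226\sqrt{2\pi}$ and $0.952$ quoted in
Ref.~\cite{BG}.

We come to the capacity, whose proof uses none of the results above. Cover's
formula does not apply: for $\phi=\sign$, about half of the $\Phi_\mu$ lie in
a subspace of dimension $kN$. We replace it by an identity valid for
{\it any} vectors $\Phi_1,\dots,\Phi_P$. Select a random set $I$ of indices
by tossing a fair coin for each. Call $\mu$ {\it redundant} if $\Phi_\mu$ is
in the span of the $\Phi_\nu$ with $\nu\in I$, $\nu<\mu$. Then, for random
classes,
\begin{equation}\label{coin}
\Pr(\text{separable})=\Pr(\text{no index is redundant}).
\end{equation}
This is a probabilistic form of the classical count of the regions of a
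hyperplane arrangement by broken circuits~\cite{Winder}, and it is proved by
induction on $P$. Both sides equal one if $P=0$, and vanish if $\Phi_1=0$.
Otherwise, recall that separable dichotomies correspond to the open regions
left by removing the sets $\Phi_\mu^\perp$. Adding the hyperplane
$\Phi_1^\perp$ to the others splits in two exactly the regions that it meets.
These correspond to the regions defined within $\Phi_1^\perp$ by the
projections of $\Phi_2,\dots,\Phi_P$. So the left side of (\ref{coin}) is the
mean of its values for $\Phi_2,\dots,\Phi_P$ and for their projections. The
right side obeys the same recursion, according to whether $1\notin I$ or
$1\in I$.

The selected vectors are linearly dependent exactly when some redundant index
is selected. The first redundant index, if there is one, is determined by the
earlier coins, so it is selected with probability $1/2$. If $\Pi$ is the
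probability that the selected vectors are dependent, we obtain
\begin{equation}\label{half}
\Pi\le\Pr(\text{not separable})\le2\Pi .
\end{equation}
Thus {\it a random task is w.h.p.\ learnable if and only if a random half of
its patterns is w.h.p.\ linearly independent in feature-space}. This is the
origin of the factor $2$.

Let $P\ge(2+\eta)DN$. If $D=k+1$, then w.h.p.\ $|I|$ exceeds the dimension of
the feature-space. If $D=1/p$, then w.h.p.\ more than $N$ selected patterns
have $S=0$, and their images lie in a space of dimension $N$. In both cases
$\Pi\to1$.

For the converse we need to know that $u$ does not concentrate on any
subspace $\mathcal V$ of $\mathbb R^d$:
\begin{equation}\label{sub}
\Pr(u\in\mathcal V)\le\dim\mathcal V/D .
\end{equation}
We rescale $u$ towards radial isotropic position, as in Ref.~\cite{Forster}.
For $t>0$ let $\tilde u$ be the unit vector along
$(t,\phi(\lambda_1),\dots,\phi(\lambda_k))$. Since $\phi$ is odd,
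$\langle\tilde u\tilde u^T\rangle$ is diagonal, with one entry
$a=\langle t^2/(t^2+S)\rangle$ and $k$ entries $(1-a)/k$. Call $\Lambda_t$
the largest entry. The event $u\in\mathcal V$ puts $\tilde u$ in a fixed
subspace of the same dimension. Its probability is at most the mean squared
projection of $\tilde u$ on that subspace, hence at most
$\Lambda_t\dim\mathcal V$. As $t$ goes from $0$ to $\infty$, $a$ goes
continuously from $p$ to $1$. If $p<1/d$ we choose $a=1/d$, and otherwise we
let $t\to0$. This gives $\inf_t\Lambda_t=1/D$, and proves (\ref{sub}).

Now let $P\le(2-\eta)DN$. As $k=o(N)$, w.h.p.\ $|I|\le(1-\eta/4)Dn$; we fix
such a set $I$. If the selected $\Phi_\mu$ are dependent, so are the matrices
$u_\mu x_\mu^T$. Take a minimal dependent family of these. Let $\mathcal L$
be its span, and $\mathcal V$ the span of its vectors $u_\mu$, of dimension
$j\ge1$. Each member $u_\mu x_\mu^T$ lies in the span of the others. For a
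given family, the vectors $x$ for which $u_\mu x^T$ lies in that span form a
subspace independent of $x_\mu$, and a Gaussian vector almost surely avoids a
proper subspace. There are finitely many families, so almost surely
$u_\mu x^T\in\mathcal L$ for {\it all} $x\in\mathbb R^n$. Hence
$\mathcal L\supset\mathcal V\otimes\mathbb R^n$, and the family has more than
$nj$ members. (Generic vectors are used in this way in matroid
theory~\cite{Lovasz}.)

Dependence therefore requires that some $j$ of the selected $u_\mu$ span a
subspace containing more than $(n-1)j$ of the others. Given these $j$
vectors, the number of others in their span is binomial, with mean at most
$|I|j/D\le(1-\eta/4)nj$ by (\ref{sub}). By Chernoff's bound, for large $n$ it
exceeds $(n-1)j$ with probability at most $e^{-c_\eta nj}$, where $c_\eta>0$
depends only on $\eta$. Since $|I|\le N^2$,
\begin{equation}
\Pi\le o(1)+\sum_{j\ge1}\big(N^2e^{-c_\eta n}\big)^j\to0 .
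\end{equation}
With (\ref{half}), this proves (c). The value $2(k+1)$ of Ref.~\cite{BG} thus
holds for every odd $\phi$ with $p\le1/(k+1)$, and for no other.

To complete (a), it remains to check that (\ref{cond}) can be satisfied for
the random teacher when $\alpha<2D$. Choose $t$ with $\alpha\Lambda_t<2$, and
put $q_0=t^2q_1$. The average of $(1-f)_+^2$ over $h$ is at most
$(q_0+q_1S)\,m_2(q_0^{-1/2})$. From $(t^2+S)^2\le(1+cS)(t^4+S/c)$ we get
\[
\left\langle\frac{q_0+q_1S}{1+cS}\right\rangle
\le aq_0+\frac{(1-a)q_1}c\le\Lambda_t\Big(q_0+\frac{kq_1}c\Big).
\]
As $m_2(0)=1/2$, condition (\ref{cond}) holds for large $q_1$. The theorem is
proved. For $\phi=\sign$, setting $r=0$ and $\sigma=1/\kappa$ in (\ref{sign})
gives Gardner's equation in the form
$\alpha\langle(\kappa-h)_+^2\rangle=k+1$.

The distribution of the stabilities also controls the tolerance to noise. Let
$\phi=\sign$, and let $\epsilon_t$ be the probability that a training pattern
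is misclassified after Gaussian noise of variance $\Delta^2$ has been added
to each component. The noise changes $u$ with probability at most
$(k/\pi)\arctan\Delta$. With $u$ held fixed, it adds to the stability a
Gaussian variable of variance $\Delta^2|J^{*T}u|^2/|J^*|^2\to\Delta^2$. Hence
\begin{equation}
\left|\epsilon_t-\left\langle
H\Big(\frac{\kappa\max(1,f)}{\Delta}\Big)\right\rangle\right|
\le\frac{k\Delta}{\pi}+o(1).
\end{equation}
For $k=0$ and random classes this is the formula of Ref.~\cite{BG}.

In conclusion, the margin, the generalization error and the number of SV of
these machines follow from the admissibility condition (\ref{adm}), and their
capacity from the coin-tossing bound (\ref{half}). No symmetry has to be
assumed, no saddle point has to be located, and $\phi$ may be discontinuous
or unbounded. We have not addressed the side remarks of Ref.~\cite{BG} on how
different functions $\phi$ compare in generalization and in noise tolerance,
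nor the free energy above the maximal margin, which plays no role for the
SVM.

\end{document}
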